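# A SHORT CONVERGENCE PROOF FOR THE STOCHASTIC ITERATIVE PROXIMAL-POINT METHOD IN STRICTLY MONOTONE NASH GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Power allocation under channel uncertainty leads to stochastic Nash games, for which Koshal, Nedić and Shanbhag proposed a distributed proximal-point method with one projection per iteration. They proved almost sure convergence when the gradient map is strictly monotone and Lipschitz, an equilibrium exists, and the noise, steplengths and prox-parameters satisfy summability and coordination conditions. This note gives a shorter proof of their full theorem. The gradient step is placed inside a convex combination of the last two iterates, so that one use of convexity replaces every cross-term estimate involving the proximal term. The only probabilistic limit theorem needed is the convergence of nonnegative supermartingales. With the other hypotheses unchanged, the proof also widens the range of the limit $c$ in the steplength conditions from $[0,1/2)$ to $[0,1)$. An example shows that convergence can fail at $c=1$.

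*Index Terms*— Stochastic approximation, variational inequalities, Nash games, proximal-point methods

## 1. INTRODUCTION

Secondary users in a cognitive radio network compete for spectrum while observing their channels imperfectly. Their equilibria solve a variational inequality whose map can be sampled but is hard to evaluate. Stochastic approximation, which goes back to Robbins and Monro [8], suits such problems, and Jiang and Xu [4] analyzed its projected form for strongly monotone maps. For strictly monotone maps, Koshal, Nedić and Shanbhag [5] introduced the *stochastic iterative proximal-point* (IPP) method, in which the proximal center moves after each projection and the players may use different steplengths. Their main result, Proposition 1 of [5], is its almost sure convergence. The method is treated further in [6] and is surveyed in [3] as an application of the Robbins–Siegmund theorem [9].

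The proof in [5] expands a squared error into ten terms, estimates three groups of cross terms separately, and then applies the Robbins–Siegmund theorem. The squared increment $\|x^k-x^{k-1}\|^2$ enters with both signs, and the restriction $c<1/2$ serves to make its total coefficient negative. I know of no simpler published proof.

The purpose of this note is to show that the increment need not enter at all. When the whole gradient step is attached to the current iterate, convexity separates the current error from the previous one before anything is expanded. This removes the three-point identity, the Young inequality and the balancing of increments used in [5]. The only cross term left to estimate is the one already present in the plain projection method. The proof also accounts for the lagged error in the final limit, a step that is left implicit in [5] and matters when $c>0$.

Several ingredients come from earlier work. The two-step Lyapunov function (with a slightly different weight), the estimate for unequal steplengths and the subsequence argument are from [5]. That paper also observes that the update contains a convex combination, although its proof does not use this. Applying convexity of the norm, or the corresponding quadratic identity, to averaged iterates is standard for Mann-type methods [1], the golden ratio algorithm [7] and its stochastic counterpart [2]. Dividing by a product to obtain a supermartingale is the device of [9]. The contribution here is the grouping in (4) below and the shorter proof and wider parameter range that follow from it.

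Section 2 sets out the problem, Section 3 states and proves the theorem, and Section 4 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi_X$ is the projection onto a closed convex set $X$, and *a.s.* abbreviates *almost surely*.

## 2. PROBLEM DESCRIPTION

Each of $N$ players chooses $x_i\in K_i\subseteq\mathbb R^{n_i}$ to minimize an expected cost $\mathbb E[f_i(x_i,x_{-i},\xi_i)]$ that is convex and differentiable in $x_i$. Put $K=\prod_i K_i$ and $F=(F_1,\dots,F_N)$, where $F_i(x)=\nabla_{x_i}\mathbb E[f_i(x,\xi_i)]$. The Nash equilibria are the solutions of $\mathrm{VI}(K,F)$, that is, the points $x^*\in K$ with

$$(x-x^*)^TF(x^*)\ge 0\qquad\text{for all }x\in K. \tag{1}$$

Varying one block of $x$ at a time in (1) gives

$$x_i^*=\Pi_{K_i}[x_i^*-\alpha F_i(x^*)]\qquad\text{for all }i\text{ and all }\alpha>0. \tag{2}$$

We use the following classical theorem; see [10, Chapter 11].

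**Lemma 1** (Doob). *A nonnegative supermartingale converges a.s. to a finite limit.*

At iteration $k$ the players observe $F(x^k)+w^k$, and player $i$ uses a steplength $\alpha_{k,i}>0$. Write $\alpha_{k,\max}=\max_i\alpha_{k,i}$ and $\alpha_{k,\min}=\min_i\alpha_{k,i}$. Let $\{\mathcal F_k\}$ be a filtration such that the starting points are $\mathcal F_0$-measurable and $w^k$ is $\mathcal F_{k+1}$-measurable, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

**Assumption 1.**

*(a) Every $K_i$ is closed and convex.*

*(b) $F$ is $L$-Lipschitz on $K$ and strictly monotone: $(x-y)^T(F(x)-F(y))>0$ for distinct $x,y\in K$.*

*(c) Almost surely, $\mathbb E_k w^k=0$ for all $k$ and $\sum_k\alpha_{k,\max}^2\,\mathbb E_k\|w^k\|^2<\infty$.*

This is Assumption 1 of [5], with the notation read as in the proof given there: $\mathcal F_k$ is the information available before $w^k$ is drawn, and the steplength in (c) is the largest one.

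## 3. THE STOCHASTIC ITERATIVE PROXIMAL-POINT METHOD

Given starting points $x^{-1},x^0\in K$ and prox-parameters $\theta_k>0$, the IPP method sets, for $k\ge0$ and each player $i$,

$$x_i^{k+1}=\Pi_{K_i}\Big[x_i^k-\alpha_{k,i}\big(F_i(x^k)+\theta_k(x_i^k-x_i^{k-1})+w_i^k\big)\Big]. \tag{3}$$

The point being projected has the form $(1-t)u+tv-h$ with $t=\alpha_{k,i}\theta_k$. For any vectors $u,v,h$ and any $t\in[0,1)$, convexity of the squared norm gives

$$
\begin{aligned}
\|(1-t)u+tv-h\|^2
&\le(1-t)\Big\|u-\frac{h}{1-t}\Big\|^2+t\|v\|^2\\
&=(1-t)\|u\|^2+t\|v\|^2-2u^Th+\frac{\|h\|^2}{1-t}.
\end{aligned}\tag{4}
$$

No inner product on the right involves $v$, which is what shortens the proof.

**Assumption 2.**

*(a) $\alpha_{k,\max}\theta_k\le(1+2\alpha_{k,\max}^2L^2)\,\alpha_{k-1,\min}\theta_{k-1}$ for $k\ge1$, and*

$$\lim_{k\to\infty}\frac{\alpha_{k,\max}^2\theta_k}{\alpha_{k,\min}}=c\in[0,1).$$

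*(b) For each $i$, $\sum_k\alpha_{k,i}=\infty$ and $\sum_k\alpha_{k,i}^2<\infty$.*

*(c) The gaps $\delta_k=\alpha_{k,\max}-\alpha_{k,\min}$ satisfy $\sum_k\delta_k<\infty$.*

Assumption 2 of [5] is the same except that it requires $c<1/2$. The next result therefore contains Proposition 1 of [5].

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that $\mathrm{VI}(K,F)$ has a solution $x^*$. Then the iterates (3) converge to $x^*$ a.s.*

*Proof.* Since $\alpha_{k,\max}\theta_k\le\alpha_{k,\max}^2\theta_k/\alpha_{k,\min}\to c<1$, there are $b<1$ and $m\ge1$ such that $\alpha_{k,\max}\theta_k\le b$ for all $k\ge m$. For such $k$, put

$$e^k=x^k-x^*,\qquad g^k=F(x^k)-F(x^*),\qquad V_k=\|e^k\|^2+\alpha_{k,\max}\theta_k\|e^{k-1}\|^2 .$$

*Step 1: one iteration.* Use (2), (3) and nonexpansiveness of the projection, and then apply (4) with $t=\alpha_{k,i}\theta_k$:

$$
\begin{aligned}
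\|e_i^{k+1}\|^2&\le\big\|(1-t)e_i^k+te_i^{k-1}-\alpha_{k,i}(g_i^k+w_i^k)\big\|^2\\
&\le(1-\alpha_{k,\min}\theta_k)\|e_i^k\|^2+\alpha_{k,\max}\theta_k\|e_i^{k-1}\|^2\\
&\qquad-2\alpha_{k,i}(e_i^k)^T(g_i^k+w_i^k)+\frac{\alpha_{k,\max}^2}{1-b}\|g_i^k+w_i^k\|^2 .
\end{aligned}
$$

Because $0\le\alpha_{k,i}-\alpha_{k,\min}\le\delta_k$ and $\|g^k\|\le L\|e^k\|$, the Cauchy–Schwarz inequality gives

$$\sum_i\alpha_{k,i}(e_i^k)^Tg_i^k\ge\alpha_{k,\min}(e^k)^Tg^k-L\delta_k\|e^k\|^2.$$

Summing over the players and using $\mathbb E_kw^k=0$, we obtain

$$
\begin{aligned}
\mathbb E_k\|e^{k+1}\|^2+\alpha_{k,\min}\theta_k\|e^k\|^2
&\le V_k-2\alpha_{k,\min}(e^k)^Tg^k+2L\delta_k\|e^k\|^2\\
&\qquad+\frac{\alpha_{k,\max}^2}{1-b}\big(L^2\|e^k\|^2+\mathbb E_k\|w^k\|^2\big).
\end{aligned}
$$

Assumption 2(a) and $\alpha_{k,\min}\theta_k\le1$ give $\alpha_{k+1,\max}\theta_{k+1}\le\alpha_{k,\min}\theta_k+2L^2\alpha_{k+1,\max}^2$. Thus $\mathbb E_kV_{k+1}$ exceeds the left side above by at most $2L^2\alpha_{k+1,\max}^2\|e^k\|^2$. As $\|e^k\|^2\le V_k$,

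$$\mathbb E_kV_{k+1}\le V_k-2\alpha_{k,\min}(e^k)^Tg^k+\rho_k(1+V_k), \tag{5}$$

where

$$\rho_k=2L\delta_k+2L^2\alpha_{k+1,\max}^2+\frac{\alpha_{k,\max}^2}{1-b}\big(L^2+\mathbb E_k\|w^k\|^2\big).$$

Each $\rho_k$ is $\mathcal F_k$-measurable, and $\sum_k\rho_k<\infty$ a.s. by Assumptions 1(c), 2(b) and 2(c).

*Step 2: $V_k$ converges.* By monotonicity of $F$, the sums $S_k=2\sum_{j=m}^{k-1}\alpha_{j,\min}(e^j)^Tg^j$ are nonnegative and nondecreasing. With $Z_k=1+V_k+S_k$, inequality (5) gives $\mathbb E_kZ_{k+1}\le(1+\rho_k)Z_k$. Hence

$$M_k=\frac{Z_k}{Z_m\prod_{j=m}^{k-1}(1+\rho_j)},\qquad k\ge m,$$

is a nonnegative supermartingale, integrable because $M_m=1$. Almost surely, $M_k$ has a finite limit by Lemma 1, and so does the product because $\sum_k\rho_k<\infty$. Fix such a sample path. Then $Z_k$ converges, so the nondecreasing sequence $S_k\le Z_k$ converges, and therefore $V_k$ tends to a finite limit $V\ge0$.

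*Step 3: the limit is zero.* We have $\sum_k\alpha_{k,\min}=\infty$, since $\alpha_{k,\min}\ge\alpha_{k,1}-\delta_k$. As $S_k$ is bounded, $(e^k)^Tg^k\to0$ along a subsequence. As $V_k$ is bounded and $K$ is closed, $x^k$ tends to some $\tilde x\in K$ along a further subsequence. By continuity, $(\tilde x-x^*)^T(F(\tilde x)-F(x^*))=0$, so strict monotonicity gives $\tilde x=x^*$. Passing to the limit along this subsequence in

$$V_k\le\|e^k\|^2+bV_{k-1}\qquad(k>m)$$

yields $V\le bV$. Hence $V=0$, and $\|x^k-x^*\|^2\le V_k\to0$. $\square$

**The range of $c$.** The value $c=1$ cannot be admitted. Take $N=1$, $K=\mathbb R$, $F(x)=x$ and $w^k=0$, with $\alpha_k=2/(k+1)$ and $\theta_k=1/\alpha_k$. Then $x^*=0$, $c=1$, and all the other hypotheses hold. Iteration (3) becomes $x^{k+1}=x^{k-1}-\alpha_kx^k$. Starting from $x^{-1}=x^0=1$, the numbers $y_k=(-1)^kx^k$ satisfy $y_0=y_1=1$ and $y_{k+1}=y_{k-1}+\alpha_ky_k$. Therefore $|x^k|\ge1$ for all $k$.

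**Random parameters.** The examples in [5] use steplengths with random offsets drawn before the run. The proof covers any $\mathcal F_0$-measurable parameters that satisfy Assumption 2 a.s. For rational $b\in(0,1)$ and integer $m\ge1$, the event $\{\alpha_{k,\max}\theta_k\le b\text{ for all }k\ge m\}$ belongs to $\mathcal F_0$. Run the proof on this event, setting $M_k=0$ outside it. The union of these countably many events has probability one.

## 4. CONCLUDING REMARKS

The convergence theorem of Koshal, Nedić and Shanbhag follows from one convexity inequality and one nonnegative supermartingale. Their restriction $c<1/2$ comes from estimating the increment $x^k-x^{k-1}$, which the present argument never does. Under their remaining hypotheses the method converges almost surely for every $c<1$, and it can fail to converge at $c=1$.
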